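\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\s}{\mathbf s}
\newcommand{\sO}{\mathcal O}
\newcommand{\sN}{\mathcal N}

\title{Optimal Stochastic First-Order Methods with an Additive Cost of Dimension for Nonconvex High-Dimensional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In existing dimension-insensitive methods for nonconvex stochastic optimization, a power of $\log d$ multiplies the leading term of the complexity. We show that this factor can be removed. For the $\ell_\infty$ stationarity residual over a closed convex set, we improve the bound $\sO((\log d)^{2/3}/\epsilon^{10/3})$ of Xie, Bi and Liu to $\sO(1/\epsilon^3+(\log d)/\epsilon^2)$. We need only bounded coordinatewise variance and mean-squared smoothness, whereas they assume sub-Gaussian noise and smooth samples. The new bound is optimal up to an absolute constant, even under their assumptions, once $d$ is at least of order $\epsilon^{-3}$. The leading term remains free of $d$ for the stronger $\ell_p$ residual whenever $p>4$. This threshold is sharp: for $2\le p<4$ the optimal leading term in high dimension is $d^{2/p-1/2}/\epsilon^3$. The method estimates gradient differences over all dyadic time lags, each by a coordinatewise median of five minibatches.
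\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the stochastic program
\begin{align}\label{prob}
\min_{\x\in X}\quad f(\x)=\E[F(\x,\zeta)],
\end{align}
where $X\subseteq\R^d$ is closed and convex, $f$ is smooth and possibly nonconvex, and $d$ is large. Let $\sN_X(\x)$ be the normal cone of $X$ at $\x$. For $p\in[2,\infty]$ we measure stationarity by
\begin{align}\label{res}
r_p(\x)\triangleq\min\{\|\nabla f(\x)+\nu\|_p:\ \nu\in\sN_X(\x)\}.
\end{align}

\begin{definition}
A random point $\hat\x\in X$ is \emph{$\epsilon$-stationary in $\ell_p$} if $\E[r_p(\hat\x)]\le\epsilon$.
\end{definition}

Write $\Delta$ for the initial optimality gap, $L$ for the Euclidean smoothness constant of the stochastic gradient, and $\sigma$ for the noise level of one coordinate. The total variance may then be $d\sigma^2$. Accordingly, Euclidean analyses of recursive and nested variance reduction \cite{sarah,spider,snvrg} give at best $\sO(\sqrt d\,\Delta L\sigma/\epsilon^3+d\sigma^2/\epsilon^2)$ stochastic gradients. Mirror descent reduces the dependence on $d$ to a logarithm, at the slower rate $\epsilon^{-4}$ \cite{zhanghe,fathe}.

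Xie, Bi and Liu \cite{xbl} combined non-smooth proximal terms with the SVRG estimator \cite{svrg}. Under sub-Gaussian noise and Lipschitz sample gradients, their method finds an $\epsilon$-stationary point in $\ell_\infty$ with
\begin{align}\label{old}
\sO\left(\frac{\Delta L(\sigma^2\log d)^{2/3}}{\epsilon^{10/3}}\right)
\end{align}
samples. Their later paper \cite{xbl2} reaches the rate $\epsilon^{-3}$ under a weaker, $\ell_1/\ell_\infty$ form of smoothness. For sub-Gaussian noise its bound reads $\sO(\Delta L\sigma(\log d)^{3/2}/\epsilon^3)$. In the setting of \cite{xbl} there is a more demanding benchmark. A SPIDER estimator \cite{spider} restarted with batches of size $B$ costs about $B+\sqrt B\,\Delta L/\epsilon^2$, which for $B=\sigma^2(\log d)/\epsilon^2$ has leading term $\Delta L\sigma\sqrt{\log d}/\epsilon^3$. In all these bounds the dimension multiplies the leading term, because the full gradient is estimated from scratch many times.

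We estimate the full gradient only once, and obtain the complexity
\begin{align}\label{new}
\sO\left(\frac{\Delta L\sigma}{\epsilon^3}+\frac{\sigma^2\log (2d)}{\epsilon^2}\right)
\end{align}
under weaker assumptions than those of \cite{xbl}. More generally, for each $p\in[2,\infty]$ an $\epsilon$-stationary point in $\ell_p$ costs
\begin{align}\label{newp}
\sO_p\left(\Gamma_p\frac{\Delta L\sigma}{\epsilon^3}+\kappa_p\frac{\sigma^2}{\epsilon^2}\right),
\qquad
\Gamma_p\triangleq\begin{cases}1,&p>4,\\ \log^3(2d),&p=4,\\ d^{2/p-1/2},&p<4,\end{cases}
\end{align}
where $\kappa_p\triangleq\min\{p,\log(2d)\}\,d^{2/p}$ (Corollary~\ref{cor:upper}). For fixed finite $p$ the restart scheme has $d^{1/p}$ in place of $\Gamma_p$. The gain is therefore polynomial in $d$ for every $2<p<\infty$.

We also prove that, in sufficiently high dimension, \eqref{new} is optimal for randomized algorithms, and so is \eqref{newp} for every $p\ne4$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). The hard instances satisfy all assumptions of \cite{xbl}. The known $\Omega(\epsilon^{-3})$ bound of Arjevani et al.\ \cite{arj} does not give this. It concerns the Euclidean residual, and its noise consists of rare large spikes, controlled only in mean square.

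Several of our tools come from earlier work. Variance reduction with many nested reference points is due to Zhou, Xu and Gu \cite{snvrg}. Arora et al.\ \cite{arora} arranged SPIDER on a binary tree for the purpose of differential privacy, and our indexing is the same as theirs. The median of means goes back to \cite{ny}; see \cite{aden} for its coordinatewise use in $\ell_\infty$. What we add is that the error of a gradient difference over a long distance grows slowly with the distance and does not depend on $d$, so the tree never needs a restart. Our lower bounds build on the gated chains of \cite{carmon,arj} and on a change of measure familiar from bandit problems \cite{auer}. Weakly biased random signs behind threshold gates were used by Peng, Tang and Jia \cite{peng} for finite sums with smooth components. They also credit concurrent work of Jin on bounded noise. Our constructions use the feasible set to limit what one query can observe.

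Section~\ref{sec:prelim} lists the assumptions and Section~\ref{sec:res} discusses the residual. The method is described in Section~\ref{sec:method}, and the upper and lower bounds are given in Section~\ref{sec:analysis}. Section~\ref{sec:concl} concludes.

\section{Preliminary}\label{sec:prelim}

The following conditions on \eqref{prob} are in force throughout.

\begin{assumption}\label{a1}
The functions $f$ and $F(\cdot,\zeta)$ are differentiable, and $\zeta_1,\zeta_2,\dots$ are i.i.d.\ copies of $\zeta$. One oracle call returns $\nabla F(\x,\zeta_l)$ for a point $\x\in\R^d$ and an index $l$ chosen by the algorithm.
\end{assumption}

\begin{assumption}\label{a2}
For $\x\in X$, the noise $w(\x)\triangleq\nabla F(\x,\zeta)-\nabla f(\x)$ satisfies $\E[w(\x)]=0$ and $\E[w_i(\x)^2]\le\sigma^2$ for all $i\in[d]$.
\end{assumption}

\begin{assumption}\label{a3}
$\E\|\nabla F(\x,\zeta)-\nabla F(\y,\zeta)\|^2\le L^2\|\x-\y\|^2$ for all $\x,\y\in X$.
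\end{assumption}

\begin{assumption}\label{a4}
A point $\x^0\in X$ with $f(\x^0)-\inf_Xf\le\Delta$ is given.
\end{assumption}

By Jensen's inequality, $\nabla f$ is $L$-Lipschitz on $X$. In \cite{xbl} the second-moment bounds of Assumptions~\ref{a2} and~\ref{a3} are replaced by the stronger conditions
\begin{align}\label{strong}
\E[e^{tw_i(\x)}]\le e^{\sigma^2t^2/2},\qquad
\|\nabla F(\x,\zeta)-\nabla F(\y,\zeta)\|\le L\|\x-\y\|
\end{align}
for all $t\in\R$, $i\in[d]$, $\x,\y\in X$ and all $\zeta$. Our upper bounds do not use \eqref{strong}, and our lower bounds hold even with it. We count oracle calls, so the upper bounds also bound the number of samples.

\paragraph{Notation.} We write $\|\cdot\|=\|\cdot\|_2$ and $[K]=\{1,\dots,K\}$. The exponent conjugate to $p$ is $q$, so $\|\cdot\|_p\le\|\cdot\|\le\|\cdot\|_q$, and $1/\infty=0$. For iterates $\x^k$ we put $g^k=\nabla f(\x^k)$ and $\s^k=\x^{k+1}-\x^k$. The constants in $\sO$ and $\Omega$ are absolute, and those in $\sO_p$ depend only on $p$.

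\section{Discussion of residual function}\label{sec:res}

The residual of \cite{xbl,xbl2} is $r_\infty$. Since $r_\infty\le r_p$, each of our guarantees implies one for that residual. To bound $r_p$ from below it is enough to exhibit a feasible descent direction.

\begin{lemma}\label{lem:res}
Let $\x\in X$. Suppose that $e\in\{0,\pm1\}^d$ has $J\ge1$ nonzero entries, that $\x+\tau e\in X$ for some $\tau>0$, and that $e_i\nabla_if(\x)\le-\alpha$ whenever $e_i\neq0$. Then $r_p(\x)\ge\alpha J^{1/p}$.
\end{lemma}

\begin{proof}
Every $\nu\in\sN_X(\x)$ has $\langle\nu,e\rangle\le0$. Hence $\alpha J\le-\langle\nabla f(\x)+\nu,e\rangle\le J^{1/q}\|\nabla f(\x)+\nu\|_p$.
\end{proof}

\section{A stochastic first-order method without restarts}\label{sec:method}

The outer loop follows \cite{xbl}. The improvement comes from the gradient estimate.

\begin{algorithm}[ht]
\caption{Proximal method with dyadic median estimates}\label{alg}
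\begin{description}
\item[Step 1.] Choose $K\ge1$, a radius $\psi>0$ and batch sizes $m_*,m_0,m_1,\dots$
\item[Step 2.] For $k=0,\dots,K-1$:
\begin{description}
\item[Step 2.1] Compute $G^k$ by \eqref{G0} or \eqref{Gk}, using fresh samples.
\item[Step 2.2] Compute $\x^{k+1}\in X$ by solving \eqref{prox} accurately enough that \eqref{step} holds.
\end{description}
\item[Step 3.] Return $\x^Y$, where $Y$ is drawn uniformly from $[K]$.
\end{description}
\end{algorithm}

\subsection{Choice of the proximal term}

The subproblem is
\begin{align}\label{prox}
\min_{\x\in X}\ \tfrac12\|\x-(\x^k-G^k/L)\|^2+\phi(\x-\x^k),
\end{align}
where $\phi$ is the indicator function of the $\ell_q$-ball of radius $2\psi/3$. For $p=\infty$ this is Case~2 of \cite{xbl}. The analysis needs only that, for some $\nu^k\in\sN_X(\x^{k+1})$ and $\xi^k\in\R^d$,
\begin{align}\label{step}
\|\s^k\|_q\le\psi,\qquad
\langle\xi^k,\s^k\rangle\ge\frac\psi3\|\xi^k\|_p,\qquad
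\|G^k+\nu^k+\xi^k\|_p\le2L\psi .
\end{align}
These inequalities hold whenever
\begin{align}\label{inexact}
G^k+L(\s^k+\mathbf e)+\nu^k+\xi^k=0,\quad \xi^k\in\partial\phi(\s'),\quad
\|\s^k-\s'\|_q\le\frac\psi3,\quad\|\mathbf e\|\le\frac\psi3
\end{align}
for some $\s'$ and $\mathbf e$, because then $\langle\xi^k,\s'\rangle=\frac{2\psi}3\|\xi^k\|_p$. Since $\phi$ is continuous at $0$, the subdifferential sum rule shows that the exact solution of \eqref{prox} satisfies \eqref{inexact} with $\s'=\s^k$ and $\mathbf e=0$. For $p=\infty$, \eqref{inexact} is the stopping rule of the ADMM solver in \cite{xbl}, with tolerance $\psi/3$.

\subsection{Choice of $G^k$}

\noindent{\bf Median of means.} For a random vector $Z$, let $M_{b,m}(Z)$ be the coordinatewise median of $2b-1$ independent averages, each of $m$ independent copies of $Z$.

\begin{lemma}\label{lem:mom}
If the coordinates of $Z$ have variances $v_1,\dots,v_d$ and $2\le\rho\le2b$, then
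\[
\E\|M_{b,m}(Z)-\E Z\|_\rho\le\frac2{\sqrt m}\Big(\sum_{i=1}^dv_i^{\rho/2}\Big)^{1/\rho}.
\]
\end{lemma}

\begin{proof}
Fix $i$. Let $W_1,\dots,W_{2b-1}$ be the centered averages in coordinate $i$, and let $W$ be their median. At least $b$ of them have absolute value at least $|W|$. By independence,
\[
\E[W^{2b}]\le\sum_{S\subseteq[2b-1],\,|S|=b}\ \prod_{l\in S}\E[W_l^2]\le(4v_i/m)^b .
\]
Thus $\E|W|^\rho\le(4v_i/m)^{\rho/2}$. Sum over $i$ and apply Jensen's inequality.
\end{proof}

A gradient difference obeys two variance bounds at once, one for each coordinate and one for the sum over coordinates. The next lemma interpolates between them. Put
\[
\bar p\triangleq\min\{p,6\},\qquad \omega(t)\triangleq\min\{t,\ t^{2/\bar p},\ d^{1/\bar p}\}.
\]

\begin{lemma}\label{lem:diff}
Let $\x,\y\in X$ satisfy $L\|\x-\y\|\le\sigma t$, and let $Z=\nabla F(\x,\zeta)-\nabla F(\y,\zeta)$. Then
\[
\E\|M_{3,m}(Z)-(\nabla f(\x)-\nabla f(\y))\|_p\le\frac{4\sigma\,\omega(t)}{\sqrt m}.
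\]
\end{lemma}

\begin{proof}
Assumption~\ref{a2} gives $v_i\le4\sigma^2$, and Assumption~\ref{a3} gives $\sum_iv_i\le\sigma^2t^2$. Therefore
\[
\Big(\sum_iv_i^{\bar p/2}\Big)^{1/\bar p}\le\min\big\{\sigma t,\ (2\sigma)^{1-2/\bar p}(\sigma t)^{2/\bar p},\ 2\sigma d^{1/\bar p}\big\}\le2\sigma\omega(t).
\]
Use $\|\cdot\|_p\le\|\cdot\|_{\bar p}$ and Lemma~\ref{lem:mom} with $b=3$ and $\rho=\bar p$.
\end{proof}

\noindent{\bf Dyadic variance reduction.} Let $b_*=\lceil\frac12\min\{p,\log(2d)\}\rceil$. For $k\ge1$, let $2^{j(k)}$ be the largest power of two dividing $k$, and let $n_k=k-2^{j(k)}$. Define
\begin{align}
G^0&=M_{b_*,m_*}\big(\nabla F(\x^0,\zeta)\big),\label{G0}\\
G^k&=G^{n_k}+M_{3,m_{j(k)}}\big(\nabla F(\x^k,\zeta)-\nabla F(\x^{n_k},\zeta)\big),\qquad k\ge1.\label{Gk}
\end{align}

\begin{lemma}\label{lem:track}
Let $t_j=2^jL\psi/\sigma$. In Algorithm~\ref{alg}, for every $k$,
\[
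\E\|G^k-g^k\|_p\le\frac{6\sigma d^{1/p}}{\sqrt{m_*}}+4\sigma\sum_{j\ge0}\frac{\omega(t_j)}{\sqrt{m_j}}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:mom} with $\rho=\min\{p,2b_*\}$ gives $\E\|G^0-g^0\|_p\le2\sigma d^{1/\rho}/\sqrt{m_*}$. If $\rho<p$, then $\rho\ge\log(2d)$ and $d^{1/\rho}\le3$. So $d^{1/\rho}\le3d^{1/p}$ in every case.

For $k\ge1$, the points $\x^k$ and $\x^{n_k}$ are determined before the samples in \eqref{Gk} are drawn. By \eqref{step}, their distance is at most $2^{j(k)}\psi$. Applying Lemma~\ref{lem:diff} conditionally on the past yields
\[
\E\|G^k-g^k\|_p\le\E\|G^{n_k}-g^{n_k}\|_p+4\sigma\,\omega(t_{j(k)})/\sqrt{m_{j(k)}}.
\]
The map $k\mapsto n_k$ deletes the lowest nonzero binary digit of $k$. Hence each level $j$ occurs at most once when this recursion is unrolled.
\end{proof}

\begin{remark}
Level $j$ is used at most once in $2^j$ iterations, and the batch it needs for a given accuracy is proportional to $\omega(t_j)^2$. The Euclidean bound $\omega(t)\le t$ would make this batch grow like $4^j$, which is why the usual estimators restart. By Lemma~\ref{lem:diff}, it grows no faster than $2^{4j/\bar p}$ once $t_j\ge1$. For $p>4$, long lags thus become cheaper per iteration, and all of them can be afforded.
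\end{remark}

\section{Convergence and complexity analysis}\label{sec:analysis}

\subsection{Key lemmas}

The first lemma adapts the analysis of Case~2 in \cite{xbl} to general $p$.

\begin{lemma}\label{lem:descent}
If \eqref{step} holds, then
\[
r_p(\x^{k+1})\le\frac{3\,(f(\x^k)-f(\x^{k+1}))}{\psi}+4\|G^k-g^k\|_p+11L\psi .
\]
\end{lemma}

\begin{proof}
Since $\x^k\in X$, we have $\langle\nu^k,\s^k\rangle\ge0$. Smoothness and \eqref{step} give
\begin{align*}
f(\x^{k+1})-f(\x^k)&\le\langle g^k-G^k,\s^k\rangle+\langle G^k+\nu^k+\xi^k,\s^k\rangle-\langle\xi^k,\s^k\rangle+\tfrac L2\|\s^k\|^2\\
&\le\psi\|G^k-g^k\|_p+\tfrac52L\psi^2-\tfrac\psi3\|\xi^k\|_p .
\end{align*}
Moreover, $r_p(\x^{k+1})\le\|g^{k+1}+\nu^k\|_p\le L\psi+\|G^k-g^k\|_p+2L\psi+\|\xi^k\|_p$. Eliminating $\|\xi^k\|_p$ proves the claim.
\end{proof}

The second lemma bounds the quantity that will measure the total cost of all levels.

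\begin{lemma}\label{lem:sum}
For $t_0>0$ let $t_j=2^jt_0$, $a_j=(\omega(t_j)^2/t_j)^{1/3}$ and $A=\sum_{j\ge0}a_j$. Then $A^3=\sO_p(\Gamma_p)$, uniformly in $t_0$. If $p\ge6$, then $A\le19$.
\end{lemma}

\begin{proof}
We have $a_j^3=\min\{t_j,\ t_j^{4/\bar p-1},\ d^{2/\bar p}/t_j\}$. For $p>4$, use the first entry when $t_j\le1$ and the second otherwise. This gives
\[
A\le\frac1{1-2^{-1/3}}+\frac1{1-2^{-(1-4/\bar p)/3}},
\]
which is below $19$ when $\bar p=6$. For $p<4$, use the second entry when $t_j\le\sqrt d$ and the third otherwise. Both resulting series are geometric, with largest term at most $\Gamma_p^{1/3}$. For $p=4$, at most $1+\frac12\log_2d$ indices have $t_j\in[1,\sqrt d]$, and each contributes at most $1$. The remaining terms are bounded by two geometric series with sum $\sO(1)$.
\end{proof}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a1}--\ref{a4}, for every $p\in[2,\infty]$ the output of Algorithm~\ref{alg} satisfies
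\begin{align}\label{main}
\E[r_p(\x^Y)]\le\frac{3\Delta}{K\psi}+11L\psi+\frac{24\sigma d^{1/p}}{\sqrt{m_*}}+16\sigma\sum_{j\ge0}\frac{\omega(2^jL\psi/\sigma)}{\sqrt{m_j}}.
\end{align}
\end{theorem}

\begin{proof}
Average Lemma~\ref{lem:descent} over $k=0,\dots,K-1$. The function values telescope to at most $\Delta$. Take expectations and apply Lemma~\ref{lem:track}.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $0<\epsilon\le\sigma$ and $\delta=\epsilon/54$. Take $a_j$ and $A$ from Lemma~\ref{lem:sum} with $t_0=\delta/\sigma$, and set
\[
\psi=\frac\delta L,\qquad K=\left\lceil\frac{\Delta L}{\delta^2}\right\rceil,\qquad
m_*=\left\lceil\frac{\sigma^2d^{2/p}}{\delta^2}\right\rceil,\qquad
m_j=\left\lceil\frac{2^ja_jA^2\sigma}{\delta}\right\rceil .
\]
Then $\E[r_p(\x^Y)]\le\epsilon$, and the number of oracle calls is at most
\[
10(1+A^3)\frac{\Delta L\sigma}{\delta^3}+6\kappa_p\frac{\sigma^2}{\delta^2}
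=\sO_p\left(\Gamma_p\frac{\Delta L\sigma}{\epsilon^3}+\kappa_p\frac{\sigma^2}{\epsilon^2}\right).
\]
For $p\ge6$ the constant is absolute. In particular, $p=\infty$ gives \eqref{new}.
\end{corollary}

\begin{proof}
Since $\omega(t_j)^2=a_j^32^j\delta/\sigma$, we have $\sigma\omega(t_j)/\sqrt{m_j}\le\delta a_j/A$. So the right side of \eqref{main} is at most $(3+11+24+16)\delta=\epsilon$.

Computing $G^0$ takes $(2b_*-1)m_*\le6\kappa_p\sigma^2/\delta^2$ calls. For $k\ge1$, computing $G^k$ takes $10m_{j(k)}$ calls. At most $(K-1)/2^j$ indices $k\in[K-1]$ have $j(k)=j$, and therefore
\[
\sum_{k=1}^{K-1}m_{j(k)}\le(K-1)\Big(1+\sum_{j\ge0}\frac{a_jA^2\sigma}\delta\Big)\le\frac{\Delta L}{\delta^2}\,(1+A^3)\,\frac\sigma\delta .\qedhere
\]
\end{proof}

\subsection{Lower bounds}

The lower bounds apply to all randomized algorithms. An algorithm knows $X$, $\x^0$ and all parameters. It may query points outside $X$ and may reuse samples freely. Put
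\[
\Lambda\triangleq\frac{\Delta L}{\sigma\epsilon},\qquad R\triangleq\log\frac{d\sigma}\epsilon .
\]

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $p\in[2,\infty]$, $\Delta,L,\sigma>0$ and $0<\epsilon\le c\sigma$. Suppose that an algorithm makes at most $N$ oracle calls, where $N\ge1$. Suppose that it returns an $\epsilon$-stationary point in $\ell_p$ for every problem over a polytope in $\R^d$ that satisfies Assumptions~\ref{a1}--\ref{a4} and \eqref{strong}. Then:
\begin{itemize}
\item[(i)] $N\ge c\,\kappa_p\sigma^2/\epsilon^2$.
\item[(ii)] If $d\ge5\Lambda^3$, then $N\ge c\,\Delta L\sigma/\epsilon^3$.
\item[(iii)] $N\ge c\,D^{2/p-1/2}\Delta L\sigma/\epsilon^3$ for every integer $D$ such that
\begin{align}\label{Dcond}
CR\le D\le\frac d2,\qquad d\ge\frac{CR\Lambda}{\sqrt D},\qquad \max\{R,D^{1-2/p}\}\le\frac{\sigma\sqrt D}\epsilon .
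\end{align}
\end{itemize}
\end{theorem}

We prove (ii) here, and (i) and (iii) in Appendix~\ref{app}. Parts (ii) and (iii) use the gate
\[
\Psi(s)\triangleq(\max\{3s-2,0\})^2 .
\]
It satisfies $\Psi=\Psi'=0$ on $(-\infty,2/3]$, $\Psi(1)=1$ and $\Psi=(\Psi')^2/36$. On $(-\infty,1]$ we have $0\le\Psi'\le6$, and $0\le\Psi''\le18$ except at $2/3$.

Both constructions start from a polytope $P$ and a random $C^1$ piecewise polynomial $H$, and then rescale the variables. The starting point is $0$, and unused coordinates are fixed to $0$ in $X$. Let $U$ be the set of points at $\ell_\infty$-distance less than $1/6$ from $P$. We tacitly multiply $H$ by a fixed smooth function that equals $1$ near $P$ and is supported in $U$. Then calls outside $U$ return $0$, and the answer to a call in $U$ is determined by $H$ and $\nabla H$. So we may assume that all calls lie in $U$ and return the pair $(H,\nabla H)$.

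\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Set
\[
a=10\epsilon,\quad\gamma=\frac{120a}\sigma,\quad\lambda=\frac\sigma L,\quad T=\left\lfloor\frac\Lambda{20}\right\rfloor,\quad n=\left\lfloor\frac1{150\gamma^2}\right\rfloor .
\]
For small $c$ we have $n\ge1$. If $T<32$, the claim follows from (i). So let $T\ge32$ and $\ell=\lceil\log_2(100T)\rceil$.

\emph{The instance.} For $\beta\in\{0,1\}^T$ and $0\le t\le T$, let the node $v_t(\beta)$ consist of the level $t$ and the bits $\beta_i$ with $t-2\ell<i\le t$. Here and below, positions $i\le0$ are ignored. The edges are all pairs $(v_{t-1}(\beta),v_t(\beta))$, so every node has at most two incoming and two outgoing edges. The set $V$ of nodes at levels $t\ge1$ has $|V|\le T4^\ell\le5\Lambda^3\le d$. Two nodes \emph{conflict} if they assign different bits to the same position. Define
\[
P=\{z\in[0,1]^V:\ z_u+z_v\le1\text{ whenever $u$ and $v$ conflict}\},
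\]
and put $z_{v_0}\equiv1$ for the unique node $v_0$ at level $0$.

Draw $\theta$ uniformly from $\{0,1\}^T$ and call $v_0,v_1(\theta),\dots,v_T(\theta)$ the \emph{path}. A sample $\zeta$ has independent entries $\zeta_{uv}\in\{\pm1/\gamma\}$, one per edge, with mean $1$ on the path and mean $0$ elsewhere. Let
\[
H(z,\zeta)=\sum_{v\in V}z_v-2\sum_{(u,v)}\zeta_{uv}\Psi(z_u)z_v,\qquad F(\x,\zeta)=a\lambda H(\x/\lambda,\zeta),\qquad X=\lambda P .
\]
On $P$, each partial derivative of $H$ is at most $1+28/\gamma\le120/\gamma$ in absolute value. Wherever the Hessian exists, its absolute row sums are at most $(2/\gamma)(2\cdot18+4\cdot6)=120/\gamma$. Hence $\nabla F(\cdot,\zeta)$ is $L$-Lipschitz on $X$ and has entries in $[-\sigma,\sigma]$. By Hoeffding's lemma, \eqref{strong} holds. The mean of $H$ is
\[
\bar H(z)=\sum_{v\in V}z_v-2\sum_{t=1}^T\Psi(z_{v_{t-1}(\theta)})\,z_{v_t(\theta)} ,
\]
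so the initial gap is at most $2a\lambda T\le\Delta$.

\emph{Stationary points.} Let $z\in P$. If $z_v>0$ for a node $v$ off the path, then $z_v$ can be decreased and $\partial_v\bar H=1$. Suppose instead that $z$ vanishes off the path and that $v$ is the first path node with $z_v<1$. Then $z_v$ can be increased, because path nodes do not conflict with each other, and $\partial_v\bar H\le1-2=-1$. By Lemma~\ref{lem:res}, $r_p(\lambda z)\ge a$ unless $z$ is the indicator of the path. By Markov's inequality, the output therefore identifies $\theta$ with probability at least $0.9$.

\emph{Reduction to strings.} At $z\in U$, no two nodes whose coordinates exceed $2/3$ conflict. So all such nodes have the form $v_t(\beta)$ for one string $\beta$. Edges leaving other nodes contribute to neither $H$ nor $\nabla H$. We may thus let each query consist of a string $\beta$ and a sample index, and reveal the entries of that sample on all edges leaving $v_0,v_1(\beta),\dots,v_{T-1}(\beta)$. Append $n$ queries whose string is the final guess of $\theta$. We will show that $N+n\ge nT/16$, so we may assume $N+n\le nT$.

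Say that a query $\beta$ \emph{matches at} $t$ if $\beta_i=\theta_i$ for $t-\ell<i\le t$. Its \emph{rank} is the largest $t\in\{0,\dots,T\}$ at which it matches. We show that every rank below $T$ occurs $\Omega(n)$ times in expectation.

\emph{Change of measure.} Fix $t\in\{0,\dots,T-1\}$. Stop the run at the $n$th query that matches at $t$, if there is one. Let $\bP$ be the joint law of $\theta$ and the stopped transcript. Let $\bQ$ be the same law when the path edges leaving levels $s\ge t$ are given mean $0$. Under $\bQ$, the bits $\theta_{t+1},\dots,\theta_T$ are uniform and independent of $\theta_1,\dots,\theta_t$ and the stopped transcript.

Let $Z$ count the pairs of a query $\beta$ in the stopped run and a level $s\ge t$ with $v_s(\beta)=v_s(\theta)$. For $s=t+j$, this equality has conditional $\bQ$-probability at most $2^{-\min\{j,2\ell\}}$. If $j\le\ell$, it also requires that $\beta$ match at $t$, which at most $n$ queries do. Thus
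\[
\E_\bQ[Z]\le2n+nT\,(2^{-\ell}+T4^{-\ell})\le3n .
\]
At most $Z$ of the revealed entries have different laws under $\bQ$ and $\bP$. When first revealed, each contributes $-\frac12\log(1-\gamma^2)\le\gamma^2$ to the relative entropy. The chain rule gives $\mathrm{KL}(\bQ\|\bP)\le3n\gamma^2\le1/50$. By Pinsker's inequality, $\bP$ and $\bQ$ are within $0.1$ in total variation.

\emph{Counting.} Let $E$ be the event that the stopped run contains $n$ queries matching at $t$ and fewer than $n/4$ of them have rank $t$. Under $\bQ$, condition on $\theta_1,\dots,\theta_t$ and on a transcript with $n$ such queries. With probability at least $1/2$, at least $n/2$ of them have $\beta_{t+1}\ne\theta_{t+1}$. Each of these has rank $t$ unless it matches at some $s>t+\ell$. Any given query matches at such an $s$ with probability at most $T2^{-\ell}\le0.01$. So the probability that at least $n/4$ of the $n$ queries do is at most $0.04$. It follows that $\bQ(E)\le0.54$ and $\bP(E)\le0.64$.

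When the final guess is correct, the appended queries all match at $t$. Hence, with $\bP$-probability at least $0.9-0.64>1/4$, at least $n/4$ queries have rank $t$. Every query has exactly one rank, so summing over $t$ gives $N+n\ge nT/16$. Therefore $N\ge nT/32=\Omega(\Delta L\sigma/\epsilon^3)$.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $0<\epsilon\le c\sigma$ and let $C'$ be a sufficiently large absolute constant. Under Assumptions~\ref{a1}--\ref{a4}, with or without \eqref{strong}, the minimax number of oracle calls for finding an $\epsilon$-stationary point in $\ell_p$ is of order
\begin{align*}
&\frac{\Delta L\sigma}{\epsilon^3}+\kappa_p\frac{\sigma^2}{\epsilon^2}&&\text{if }4<p\le\infty\text{ and }d\ge5\Lambda^3,\\
&d^{2/p-1/2}\,\frac{\Delta L\sigma}{\epsilon^3}+\kappa_p\frac{\sigma^2}{\epsilon^2}&&\text{if }2\le p<4\text{ and }d\ge C'R\,(1+\Lambda/\sqrt d).
\end{align*}
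The implied constants depend only on $p$, and they are absolute for $p\ge6$. For $p=4$, the second line holds up to a factor $\log^3(2d)$ in the first term.
\end{corollary}

\begin{proof}
Combine Corollary~\ref{cor:upper} with Theorem~\ref{thm:lower}. For $p\le4$ take $D=\lfloor d/2\rfloor$. The last condition in \eqref{Dcond} holds because $D^{1-2/p}\le\sqrt D$ and, for small $c$, $\log d+\log(\sigma/\epsilon)\le\sigma\sqrt D/\epsilon$.
\end{proof}

\begin{remark}
These ranges include dimensions in which the $\epsilon^{-3}$ term dominates. For $p=\infty$ it does so when $5\Lambda^3\le d\le e^\Lambda$. For $p\le4$ it does so when $d$ lies between about $(R\Lambda)^{2/3}+R$ and $\Lambda^2$. For $4<p\le6$, however, the second term already dominates when $d\ge5\Lambda^3$. In that case part (iii) with $D=\lceil CR\rceil$ gives the first term up to a factor $\sO(\sqrt R)$, as soon as $d\ge C'(R+\Lambda\sqrt R)$ and $\sigma^2/\epsilon^2\ge C'R$.
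\end{remark}

\section{Conclusion}\label{sec:concl}

For the problem class of \cite{xbl}, an $\epsilon$-stationary point in $\ell_\infty$ can be found with $\sO(\Delta L\sigma/\epsilon^3+\sigma^2\log(2d)/\epsilon^2)$ stochastic gradients, and this is optimal in high dimension. The dimension enters only through one initial gradient estimate. The same holds in $\ell_p$ for $p>4$ and fails for $p<4$.

Some questions remain. A logarithmic gap is left at $p=4$. Our lower bounds use constraints, so the threshold could be smaller when $X=\R^d$. Finally, Lemma~\ref{lem:diff} relies on Euclidean smoothness, and we make no claim under the weaker $\ell_1/\ell_\infty$ smoothness of \cite{xbl2}.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
This is a standard testing argument. Let $u=\min\{p,\log(2d)\}^{1/2}$, $\alpha=u\sigma/\sqrt N$ and $\rho=\Delta/(\alpha d)$. Draw $\theta$ uniformly from $\{\pm1\}^d$ and take
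\[
X=[-\rho,\rho]^d,\qquad \x^0=0,\qquad F(\x,\zeta)=\langle\zeta,\x\rangle,
\]
where $\zeta$ is Gaussian with mean $-\alpha\theta$ and covariance $\sigma^2I$. All assumptions hold. Let $J$ be the number of coordinates in which the output $\hat\x$ differs from $\rho\theta$. By Lemma~\ref{lem:res}, $r_p(\hat\x)\ge\alpha J^{1/p}$ whenever $J\ge1$.

We may give the algorithm $N$ samples at the outset. Given them, the signs $\theta_i$ are independent. Let $\eta_i$ be the smaller of the two posterior probabilities of $\theta_i$. Given also the randomness of the algorithm, the events $\{\hat\x_i\ne\rho\theta_i\}$ are independent and have probabilities at least $\eta_i$. The $\eta_i$ are i.i.d.\ with mean $\eta=\Phi(-u)=\Omega(e^{-u^2})$, where $\Phi$ is the standard normal distribution function. So $J$ stochastically dominates a binomial variable with parameters $d$ and $\eta$.

Since $u^2\le\log(2d)$, we have $d\eta=\Omega(1)$. The Paley--Zygmund inequality gives
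\[
\bP(J\ge d\eta/2)\ge\frac{d\eta}{4(1+d\eta)}=\Omega(1).
\]
Since $u^2\le p$, we have $(\eta/2)^{1/p}=\Omega(1)$. Hence $\epsilon\ge\E[r_p(\hat\x)]=\Omega(\alpha d^{1/p})$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
The instance hides $T$ sign vectors of length $D$. Each must be estimated before a stationary point can be found, and one call gives a noisy view of at most one of them. With an absolute constant $C_1\ge1$ fixed below, set
\[
a=40\epsilon,\quad\gamma=\frac{6a}{\sigma D^{1/p}},\quad\lambda=\frac{C_1\sigma\sqrt D}L,\quad
T=\left\lfloor\frac\Delta{500a\lambda}\right\rfloor,\quad m=\lceil24R\rceil,\quad n=\left\lfloor\frac1{16\gamma^2}\right\rfloor .
\]
For small $c$ we have $n\ge1$. If $T=0$, then $\Lambda=\sO(\sqrt D)$ and the claim follows from (i). So let $T\ge1$. For large $C$, \eqref{Dcond} gives $T(m+1)+D\le d$ and $D\ge32R$.

\emph{The instance.} The polytope $P$ consists of all $(h,y_1,\dots,y_T,z)$ with
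\[
h\in\R^T_+,\qquad\sum_th_t\le1,\qquad y_t\in[-1,1]^m,\qquad z\in[-1,1]^D .
\]
At each point of $U$, at most one $t$ has $h_t>2/3$. For $t\in[T]$ draw $\theta_t\in\{\pm1\}^m$ and $u_t\in\{\pm1\}^D$, all uniformly and independently. A sample consists of vectors $\zeta^{(t)}\in\{\pm1/\gamma\}^D$ with $\E[\zeta^{(t)}]=u_t$, all entries being independent. Write
\[
b_t=\frac{\langle\theta_t,y_t\rangle}m,\qquad c_t=\frac{\langle u_t,z\rangle}D,\qquad
\tilde c_t=\frac{\langle\zeta^{(t)},z\rangle}D,\qquad B_t=\Psi(b_t),
\]
with $B_0=1$ and $B_{T+1}=0$. Define
\begin{align*}
H=\sum_{t=1}^T\Big\{&-\Psi(h_t)\,\tilde c_t-\Psi(h_t)B_{t-1}\Psi(c_t)(1+b_t)\\
&+40h_t(1-2B_{t-1}+2B_t)-81B_t-B_{t+1}(1+b_t)\Big\}.
\end{align*}
Let $F=a\lambda H$ in the variables $\x=(\lambda h,\ \lambda y/m,\ \lambda D^{1/p-1}z)$, and let $X$ be the image of $P$. The mean $\bar H$ is obtained by replacing $\tilde c_t$ with $c_t$, and we regard it as a function of $(h,b,c)$. The entries of $\nabla f$ that correspond to $h_t$, $y_{t,i}$ and $z_i$ are, respectively,
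\begin{align}\label{grad}
a\,\partial_{h_t}\bar H,\qquad a\,\theta_{t,i}\,\partial_{b_t}\bar H,\qquad aD^{-1/p}\sum_tu_{t,i}\,\partial_{c_t}\bar H .
\end{align}

\emph{The assumptions.} On $P$ we have $|\bar H|\le206T$, so the initial gap is at most $\Delta$. At a given point, noise arises only from the term $-\Psi(h_t)\tilde c_t$ with $h_t>2/3$. By Hoeffding's lemma, it is sub-Gaussian with parameter $aD^{-1/p}/\gamma\le\sigma$ in each $z$-coordinate, and with parameter $6a/(\gamma\sqrt D)\le\sigma$ in the $h_t$-coordinate. It vanishes in the other coordinates.

As linear functions of $\x$, the quantities $h_t$, $b_t$, $c_t$ and $\tilde c_t$ have gradients of norms
\[
\frac1\lambda,\qquad\frac{\sqrt m}\lambda,\qquad\frac{D^{1/2-1/p}}\lambda,\qquad\frac{D^{1/2-1/p}}{\gamma\lambda}.
\]
Since $|\tilde c_t|\le1/\gamma$, the one active random term contributes at most $30aD^{1/2-1/p}/(\gamma\lambda)=5\sigma\sqrt D/\lambda$ to the norm of the Hessian of $F$. The other terms of $H$ have Hessian of norm $\sO(1)$ in the variables $(h,b,c)$, because each summand involves at most five variables and each variable occurs in at most three summands. Near any point they involve at most one $c_t$. The gradients of this $c_t$ and of all the $h_s$ and $b_s$ are mutually orthogonal. So these terms contribute $\sO(a\max\{m,D^{1-2/p}\}/\lambda)$, which is $\sO(\sigma\sqrt D/\lambda)$ by \eqref{Dcond}. A large enough absolute constant $C_1$ therefore makes $\nabla F(\cdot,\zeta)$ $L$-Lipschitz on $X$, and \eqref{strong} holds.

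\emph{Stationary points.} We claim that $r_p(\x)<a/4$ implies $b_T=1$. If $b_s<1$, then some coordinate of $y_s$ can move toward $\theta_s$. Differentiating $\bar H$, using $80h_s-81\le-1$, and applying Lemma~\ref{lem:res} with \eqref{grad}, we get
\begin{align}\label{bs}
\Psi(h_s)B_{s-1}\Psi(c_s)+B_{s+1}+\Psi'(b_s)\le-\partial_{b_s}\bar H<\tfrac14 .
\end{align}
In particular $B_s<1/576$, and $b_{s+1}<1$ if $s<T$.

Suppose that $b_T<1$, and let $t$ be the first index with $b_t<1$. Then $B_s=1$ for $s<t$, and $B_s<1/576$ for $s\ge t$. The derivative $\partial_{h_s}\bar H$ differs from $40(1-2B_{s-1}+2B_s)$ by at most $18$. So it is greater than $1$ for $s\ne t$, and less than $-1$ for $s=t$. Lemma~\ref{lem:res} forces first $h_s=0$ for all $s\ne t$, and then $h_t=1$.

Consequently $\partial_{c_t}\bar H\le-1$, and $\partial_{c_s}\bar H=0$ for $s\ne t$. If $z$ differs from $u_t$ in $J\ge1$ coordinates, Lemma~\ref{lem:res} gives $(J/D)^{1/p}<1/4$. Hence $J\le D/16$ in every case. It follows that $c_t\ge7/8$ and $\Psi(c_t)>1/4$, which contradicts \eqref{bs} for $s=t$. This proves the claim. By Markov's inequality, the output has $b_T=1$ with probability at least $0.9$.

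\emph{Counting.} Assume $N\le nT$, since otherwise we are done. Treat the output as one more query, and say that a query \emph{reads} $t$ if $h_t>2/3$. Fix $t\in[T]$. A query has \emph{type I} if $b_s>2/3$ for some $s\ge t$. It has \emph{type II} if it reads $t$ and $c_t>2/3$.

Form a truncated oracle by deleting from $H$ every product that contains $\Psi(c_t)$ or some $B_s$ with $s\ge t$. At a query of neither type, the true and truncated oracles give the same answer. So the two runs, driven by the same randomness, make the same queries up to and including the first one of either type. The truncated oracle does not depend on $\theta_t,\dots,\theta_T$, and it depends on $u_t$ only through $\zeta^{(t)}$.

All coordinates of a point in $U$ are at most $4/3$ in absolute value. Also $T\le d$ and $n\le d\sigma^2/(400\epsilon^2)$. By Hoeffding's inequality, the truncated run contains a query of type I with probability at most
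\[
(N+1)\,Te^{-m/8}\le2nT^2e^{-3R}\le0.05 .
\]

Let $E$ be the event that, in the truncated run, one of the first $n$ queries reading $t$ has type II. A copy of $\zeta^{(t)}$ need not be drawn until its sample index is first used in a query that reads $t$. So these $n$ queries are functions of $n$ i.i.d.\ copies of $\zeta^{(t)}$ and of randomness independent of $u_t$ and of the copies. Let $\bQ$ be the law under which the entries of these copies have mean zero. Under $\bQ$ the queries are independent of $u_t$, so $\bQ(E)\le ne^{-D/8}$ by Hoeffding's inequality. The likelihood ratio $d\bP/d\bQ$ has second moment $(1+\gamma^2)^{nD}\le e^{D/16}$ under $\bQ$. By the Cauchy--Schwarz inequality,
\[
\bP(E)\le(ne^{-D/16})^{1/2}\le(ne^{-2R})^{1/2}\le0.05 .
\]

An output with $b_T=1$ has type I. Hence, with probability at least $0.8$, the true run contains a query of one of the two types, and the first such query has type II and is preceded by at least $n$ calls that read $t$. So the expected number of calls that read $t$ is at least $0.8n$. Each call reads at most one index, and summing over $t$ gives
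\[
N\ge0.8\,nT=\Omega\left(\frac{\sigma^2D^{2/p}}{\epsilon^2}\cdot\frac{\Delta L}{\sigma\epsilon\sqrt D}\right)
=\Omega\left(D^{2/p-1/2}\,\frac{\Delta L\sigma}{\epsilon^3}\right).\qedhere
\]
\end{proof}

\end{document}
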